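# Stable Linear Protocols for Least Squares over Random Networks: One Extra Scalar Separates 1/t from Exponential Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes of a network each hold some rows of a linear equation in $m$ unknowns and seek its least-squares solution. Over $\ast$-mixing random networks, Yi, Lei, Chen, Hong and Shi obtained a sublinear rate with an iteration in which every node stores only its estimate, and they asked for an exponentially convergent algorithm. We determine how much memory this takes for linear protocols with time-varying local rules that do not depend on the network size. We call such a protocol stable if it amplifies a perturbation made at time $t$ by at most $t^{o(1)}$ in expectation. First, consider an i.i.d. gossip network in which a node with rank-deficient data separates two groups with full-rank data. If a stable protocol stores only the estimate and also converges when either group is absent, then its worst-case error is not $O(t^{-a})$ for any $a>1$. Distributed gradient descent attains $a=1$. Second, one more scalar per node removes this barrier. We construct a single stable protocol, with nothing to tune, that converges exponentially in mean square for every equation of full column rank and every $\ast$-mixing network with a connected persistent graph. Its guaranteed exponent is positive but very small.

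## I. Introduction

### A. Motivation

When a network linear equation has an exact solution, projection consensus finds one exponentially fast, and each node stores only its estimate. This holds over deterministic switching graphs [2] and, as Yi et al. [1] proved, over $\ast$-mixing random graphs. For least squares, [1] uses distributed gradient descent [3] and obtains an almost sure rate $o(t^{-a})$ for some $a\in(0,1)$. That paper argues that $1/t$ is about the limit of this particular iteration, and lists exponential convergence as future work.

The known remedies cost memory. Averaging the normal equations takes order $m^2$ numbers per node [4]. Primal-dual and gradient-tracking methods take $2m$ [5]–[7]. The zero-gradient-sum method of Lu and Tang [8] takes only $m$, but requires every local matrix to have full column rank. We know of no exponentially convergent solver for general local matrices with fewer than $2m$ states per node.

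Two impossibility results suggest that the second vector is needed. Qu and Li [9] exclude linear convergence for a class of iterations built from a fixed consensus map and a scaled local gradient. Sundararajan, Van Scoy and Lessard [10, Corollary 6] exclude $m$-state first-order methods that are linear, time-invariant, and identical across nodes and coordinates. Neither result covers general time-varying or data-dependent gains, and neither identifies the best rate. We show that the obstruction persists for such gains, and that it disappears at $m+1$ states.

### B. Problem Definition

There are $N\ge2$ nodes. Node $i$ holds the block $z_i=H_iy$ of an equation $z=Hy$ in $y\in\mathbb R^m$, where $\operatorname{rank}H=m$. Put

$$A_i=H_i^TH_i,\qquad b_i=H_i^Tz_i,\qquad \bar A=\frac1N\sum_iA_i,\qquad x^*=(H^TH)^{-1}H^Tz .$$

Node $i$ has an estimate $x_i(t)$, and the stacked error is $e(t)=x(t)-\mathbf 1\otimes x^*$. In round $t$ the nodes communicate over a random undirected graph $\mathcal G(t)$, in which $i$ has neighbor set $\mathcal N_i(t)$. We use the network model of [1].

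**Standing Assumption.** The graph process is $\ast$-mixing [11]: there are numbers $\lambda_k\downarrow0$ such that

$$|\mathbb P(\mathsf A\cap \mathsf B)-\mathbb P(\mathsf A)\mathbb P(\mathsf B)|\le\lambda_k\mathbb P(\mathsf A)\mathbb P(\mathsf B)$$

whenever $\mathsf A$ depends on the graphs up to some time $s$ and $\mathsf B$ on those from time $s+k$ on. For some $p>0$, the *persistent graph*, formed by the edges that have probability at least $p$ in every round, is connected.

The weights $W(t)$ form a symmetric stochastic matrix determined by $t$ and $\mathcal G(t)$. Its entries are at least $\eta>0$ on the diagonal and on edges, and are zero elsewhere.

**Definition 1.** In a *linear protocol with $d$ states*, node $i$ keeps $s_i(t)\in\mathbb R^d$, whose first $m$ entries are $x_i(t)$, and

$$s_i(0)=D_iz_i,\qquad s_i(t+1)=\sum_{j\in\mathcal N_i(t)\cup\{i\}}\big(F_{ij}(t)s_j(t)+D_{ij}(t)z_j\big).\tag{1}$$

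The matrix $D_i$ depends only on $i$ and $H_i$. The matrices $F_{ij}(t)$ and $D_{ij}(t)$ may depend in any way on $i,j,t$, on the labelled connected component of $i$ in $\mathcal G(t)$, and on the matrices $H_k$ held in that component. They depend on nothing else in the network, and in particular not on $N$.

Thus $d$ counts the numbers carried from one round to the next. The read-only data and the clock are free, as they are for diminishing step-sizes. Some restriction like linearity is needed, since a nonlinear rule could interleave the digits of many numbers in one.

**Definition 2.** Let $\Phi(T,t)$ be the transition matrix of (1) from time $t$ to time $T$ when $z=0$. The *amplification* of the protocol on a given network is

$$g(t)=\sup_{T\ge t}\mathbb E\|\Phi(T,t)\|\ \ge 1 .$$

The protocol is *stable* on that network if $g$ is finite and $g(t)=t^{o(1)}$.

The amplification measures how much a rounding error made at time $t$ can grow. Projection consensus, and gradient descent with small step-sizes, have $g\equiv1$.

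### C. Main Results

(i) Let $d=m$, and let a rank-deficient node separate two full-rank groups in an i.i.d. gossip network. Every protocol with finite amplification that also converges without either group has $\sum_tg(t)\,\mathbb E\|e(t)\|=\infty$ for some $z$ (Theorem 1). For stable protocols this excludes every rate $t^{-a}$ with $a>1$. Suitably tuned gradient descent attains $1/t$ (Theorem 2).

(ii) With $d=m+1$, one stable protocol converges exponentially in mean square for all $N$, all $H$ of rank $m$, and all networks satisfying the Standing Assumption (Theorem 3 and Corollary 1). This answers the question in [1]. By (i), no stable protocol with fewer states has this property.

(iii) Under the same assumptions, $m$ states suffice for exponential accuracy along a prescribed sparse sequence of times (Theorem 4).

### D. Paper Organization

Section II treats protocols with $m$ states, and Section III constructs the protocol with $m+1$ states. Section IV gives two examples, and Section V concludes. The proofs of the theorems are in the appendices.

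**Notation and Terminology.** The symbol $\|\cdot\|$ denotes the Euclidean norm and its operator norm, and $\preceq$ is the semidefinite order. A *consensus vector* has the form $\mathbf 1\otimes v$. The coordinate vectors of $\mathbb R^m$ are $u_1,\dots,u_m$, and $u_0=0$. Constants $C$ do not depend on time and may change from line to line.

## II. Protocols That Store Only the Estimate

### A. Separated Networks

The *gossip process* on a base graph draws $\mathcal G(t)$ independently in each round, uniformly from the empty graph and the graphs consisting of one base edge. It satisfies the Standing Assumption whenever the base graph is connected.

**Definition 3.** A *separated network* is the gossip process on a connected base graph with node set $V_1\sqcup\{0\}\sqcup V_2$ such that:

- no edge joins $V_1$ to $V_2$;
- $\operatorname{rank}H_0<m$;
- $A^{(a)}=\sum_{i\in V_a}A_i$ is invertible for $a=1,2$.

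Its two *halves* are the gossip processes on the subgraphs induced by $V_1\cup\{0\}$ and $V_2\cup\{0\}$. Each half has the least-squares problem formed by its own rows.

### B. Main Lower Bound

**Theorem 1.** *Fix a separated network and a linear protocol with $m$ states whose amplification $g$ on this network is finite. Suppose that on each half, $\mathbb E\|e(t)\|\to0$ for every right-hand side. Then on the whole network there is a right-hand side $z$ with*

$$\sum_{t=0}^\infty g(t)\,\mathbb E\|e(t)\|=\infty.\tag{2}$$

*In particular, if the protocol is stable, then $\limsup_t t^a\,\mathbb E\|e(t)\|=\infty$ for every $a>1$.*

The protocol may be designed for these three networks alone. Nodes may have identifiers, and neighbors may exchange all of their data.

The theorem also covers coefficients with finite means that are drawn afresh in each round, independently of the graphs and of earlier rounds. Replacing them by their means replaces $x(t)$ and $\Phi$ by conditional expectations given the graphs, which increases neither factor in (2). Initial states with a constant term are handled by subtracting the run with $z=0$. Hence the row-sampling gradient method of [1, Example 6] is subject to the same barrier.

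The proof is in Appendix A, and its idea is as follows. If the series converges, then every consensus vector is almost stationary, whether or not it is the right answer. The answer must then be fixed by linear quantities that communication conserves. Comparing the network with its halves shows that these quantities ignore the directions $\ker H_0$ at node $0$. Fewer than $m$ directions remain at that node, which is too few to pass an $m$-dimensional imbalance from $V_1$ to $V_2$.

### C. Distributed Gradient Descent: The Exponent Is Attained

The least-squares iteration of [1] is

$$x_i(t+1)=x_i(t)-h\sum_{j\in\mathcal N_i(t)}\big(x_i(t)-x_j(t)\big)-\alpha(t)\big(A_ix_i(t)-b_i\big).\tag{3}$$

**Theorem 2.** *Let the Standing Assumption hold. Take $0<h\le1/(4N)$ and $\alpha(t)=c/(t+t_0)$, where $c\ge2/\lambda_{\min}(\bar A)$. For every sufficiently large $t_0$, iteration (3) has $g\equiv1$ and $(\mathbb E\|e(t)\|^2)^{1/2}=O(1/t)$.*

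One choice of $h,c,t_0$ serves a separated network and both of its halves, so the exponent in Theorem 1 is sharp. The proof in Appendix B is the standard splitting into an average and a disagreement. We include it because the $\ast$-mixing case is needed here.

## III. Exponential Convergence with One Extra Scalar

### A. The Algorithm

Consensus with positive definite matrix weights $K_i$ computes $(\sum_iK_i)^{-1}\sum_iK_ix_i$. This is the mechanism of [8], where $K_i=A_i$. When the $A_i$ are singular, we need positive definite $K_i$ whose sum is still exactly $\sum_iA_i$. Rounding reduces the search for them to a countable list.

Let $[A]_n$ be the matrix $A$ with every entry rounded to the nearest multiple of $1/n$, with ties rounded up. Then $\|A-[A]_n\|\le m/(2n)$.

**Definition 4.** A *guess* is a pair $(n,M)$, where $n$ is a positive integer and $M\succeq(m/n)I$ is a symmetric $m\times m$ matrix with rational entries. Its *size* is $\chi=\max\{\|M\|,\|M^{-1}\|\}\ge1$. It is *exact* if $M=\frac1N\sum_i[A_i]_n$.

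From a guess, node $i$ forms $K_i=M+A_i-[A_i]_n$. For every guess and all data,

$$\tfrac12M\preceq K_i\preceq\tfrac32M.\tag{4}$$

For an exact guess the rounded matrices cancel, and

$$\bar K:=\frac1N\sum_iK_i=\bar A.\tag{5}$$

An exact guess always exists. Indeed, if $n\ge 3m/(2\lambda_{\min}(\bar A))$, then the rational matrix $\frac1N\sum_i[A_i]_n$ is at least $(m/n)I$.

Node $i$ stores $x_i\in\mathbb R^m$ and one scalar $q_i$, both initially zero. Time is divided into epochs $j=1,2,\dots$, and epoch $j$ starts at time $t_j$. It uses a prescribed guess, of size $\chi_j$, and the length $\ell_j=\lceil\beta^j\rceil$, where $\beta>1$ is fixed.

**Algorithm 1.** Epoch $j$ consists of the stages $k=0,1,\dots,m$. In stage $k$, every node performs the following steps.

1. In one round, set $q_i\leftarrow u_k^T(A_ix_i-b_i)$.
2. For $\ell_j$ rounds, set $q_i\leftarrow q_i+\frac14\sum_lW_{il}(t)(q_l-q_i)$.
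3. In one round, set $x_i\leftarrow x_i-q_iK_i^{-1}u_k$ and then $q_i\leftarrow0$.
4. For $\ell_j$ rounds, set
$$x_i\leftarrow x_i+\tfrac14K_i^{-1}M\sum_lW_{il}(t)(x_l-x_i).\tag{6}$$

The matrix $K_i$ is a function of $H_i$ and the clock, so it is a coefficient and not a state. Take the Metropolis weights, which equal $1/(1+\max\{|\mathcal N_i(t)|,|\mathcal N_l(t)|\})$ on each edge $\{i,l\}$ and have $\eta=1/N$. Then Algorithm 1 is a linear protocol with $m+1$ states.

Growing blocks of consensus rounds are used in NEAR-DGD$^+$ [12], and searching through a list of candidate gains is familiar from universal adaptive control [13]. Here the search has no feedback: no node ever learns which guess is exact.

### B. Main Result

**Theorem 3.** *Let the Standing Assumption hold. Suppose that $\chi_j=O(j)$, and that any $J$ consecutive epochs include one with an exact guess. Then, for every $z$, Algorithm 1 satisfies*

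$$\limsup_{t\to\infty}\frac1t\ln\mathbb E\|e(t)\|^2\le-\frac{\gamma(\beta-1)}{2(m+1)\beta^{J+1}},\tag{7}$$

*where $\gamma>0$ depends only on $N,\eta,p$ and $(\lambda_k)$. All estimates converge to $x^*$ almost surely. Moreover, $g(t)=O(\ln^Ct)$ for some $C$, and $g$ is bounded if the sizes $\chi_j$ are bounded.*

The proof is in Appendix C. To see the idea, imagine that steps 2 and 4 reach exact consensus. Stage $0$ makes the estimates agree. Under an exact guess, stage $k$ then sets the $k$th coordinate of the global gradient to zero and leaves the others unchanged, so the epoch ends at $x^*$. A wrong guess may multiply the error, but it keeps $x^*$ fixed. An exact epoch gains a factor exponentially small in its length, which outweighs the losses in all the wrong ones.

**Corollary 1.**

*(i) For each $m$ there is one linear protocol with $m+1$ states that is stable and converges exponentially in mean square for every $N$, every $H$ of rank $m$, every $z$, and every network satisfying the Standing Assumption.*

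*(ii) Suppose that bounds $N\le N_0$, $\|A_i\|\le\Lambda$ and $\lambda_{\min}(\bar A)\ge\mu>0$ are given. Then there is a protocol with $m+1$ states that, on all such instances, has bounded amplification and mean-square exponent at least $\gamma/(8(m+1)J)$. Here $J$ depends only on $m,N_0,\Lambda,\mu$.*

*Proof.* (i) List all guesses as $c_0,c_1,\dots$, inserting copies of $(m,I)$ so that $c_k$ has size at most $k+1$. In epoch $j$ use $c_k$, where $2^k$ is the largest power of two dividing $j$. Then $\chi_j\le j$, and $c_k$ recurs with period $2^{k+1}$. Some $c_k$ is exact, so Theorem 3 applies with $\beta=2$ and $J=2^{k+1}$.

(ii) Fix $n=\lceil3m/(2\mu)\rceil$. Under the given bounds, $\frac1N\sum_i[A_i]_n$ takes only a finite number $J$ of values. Cycle through them, take $\beta=1+1/J$, and use $\beta^{J+1}\le4$. $\square$

The list in (ii) is exponentially long in $m$, and the exponent in (i) is smaller still. The corollary settles how many states exponential convergence requires. We do not propose it as a practical competitor to gradient tracking.

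The construction also shows that the hypothesis on the halves cannot be dropped from Theorem 1. Suppose a protocol is built for one network only, with an exact guess hard-wired. It can start from $x_i(0)=K_i^{-1}b_i$ and run (6) forever. By (5) and Lemma 4 below, this stable $m$-state protocol converges exponentially on that network.

### C. Checkpoints without the Extra Scalar

Consider the following variant with $m$ states. In epoch $j$, run step 4, then set

$$x_i\leftarrow x_i-K_i^{-1}(A_ix_i-b_i),\tag{8}$$

and then run step 4 again.

**Theorem 4.** *Under the assumptions of Theorem 3, this variant is stable and satisfies*

$$\limsup_{j\to\infty}\frac1{t_j}\ln\mathbb E\|e(t_j)\|^2<0.$$

For comparison, the guarantee for NEAR-DGD$^+$ [12] at the ends of its consensus blocks is $e^{-c\sqrt t}$ after $t$ rounds. Theorem 4 is consistent with Theorem 1, because (8) moves the estimates away from $x^*$ once per epoch. The extra scalar lets the nodes average the local gradients before these reach the estimates.

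## IV. Examples

**Example 1 (Separated networks).** Let $m\ge2$. The smallest separated network is a path on three nodes, in which the end nodes hold $I_m$ and the middle node holds one row. For an example with one row per node, take a path on $2m+1$ nodes and place $u_1^T,\dots,u_m^T$ on each side of the middle node. Among stable protocols that also work on the halves, the best polynomial rate with $m$ states is $1/t$, while $m+1$ states give an exponential rate.

**Example 2 (An exact guess).** Let $m=N=2$, $H_1=(1,\ a)$ and $H_2=(b,\ 1)$, with $|a|,|b|<1/8$. Then $[A_1]_4=\operatorname{diag}(1,0)$ and $[A_2]_4=\operatorname{diag}(0,1)$. The guess $(4,\frac12I)$ is therefore exact, and it gives

$$K_1=\begin{pmatrix}\frac12&a\\ a&\frac12+a^2\end{pmatrix},\qquad K_2=\begin{pmatrix}\frac12+b^2&b\\ b&\frac12\end{pmatrix}.$$

Both are positive definite, although $A_1$ and $A_2$ have rank one, and $K_1+K_2=A_1+A_2$. One rational guess is thus exact on an open set of real data.

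## V. Conclusions

We considered stable linear protocols whose rules do not depend on the network size. With $m$ states per node, the best worst-case polynomial rate for least squares is the $1/t$ of gradient descent, even over i.i.d. networks. With $m+1$ states, one protocol converges exponentially over all $\ast$-mixing networks with a connected persistent graph.

Two questions remain. We do not know whether $m+1$ states allow an exponent that is only polynomially small in $m$, $N$ and the conditioning of the data. We have also not determined the best rate of $m$-state protocols with rapidly growing amplification, which (2) does not exclude.

## Appendix A. Proof of Theorem 1

Suppose that the series in (2) converges for every $z$. Summing the errors over the coordinate vectors $z$ gives numbers $\varepsilon_t$ with

$$\mathbb E\|e(t)\|\le\varepsilon_t\|z\|\quad\text{for all }z,\qquad\sum_tg(t)\varepsilon_t<\infty.\tag{9}$$

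Since $g\ge1$, also $\sum_t\varepsilon_t<\infty$.

Let $\Omega$ be the set of possible graphs, each of probability $p=1/|\Omega|$, and let $\emptyset$ denote the empty one. When $\mathcal G(t)=\omega$, write (1) as

$$x(t+1)=F_t^\omega x(t)+D_t^\omega z .$$

Both matrices are block diagonal with respect to the components of $\omega$. At every node that is isolated in $\omega$, their blocks agree with those of $F_t^\emptyset$ and $D_t^\emptyset$. A *history* is a finite sequence of graphs from $\Omega$.

### A.1 Preliminary Lemmas

**Lemma 1.** *(i) For every $t$, $\omega$ and $v\in\mathbb R^m$ there are vectors $\rho,\rho'$, linear in $v$, such that*

$$F_t^\omega(\mathbf 1\otimes v+\rho)=\mathbf 1\otimes v+\rho',\qquad\|\rho\|\le C\varepsilon_t\|v\|,\qquad\|\rho'\|\le C\varepsilon_{t+1}\|v\|.$$

*(ii) For all large $t$, $\|F_t^\emptyset-I\|+\|D_t^\emptyset\|\le C(\varepsilon_t+\varepsilon_{t+1})$.*

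*Proof.* The graph $\mathcal G(t)$ is independent of $x(t)$. Conditioning on $\mathcal G(t)=\omega$ and using (9), we get

$$\|\mathbb Ex(t)-\mathbf 1\otimes x^*\|\le\varepsilon_t\|z\|,\qquad\|F_t^\omega\mathbb Ex(t)+D_t^\omega z-\mathbf 1\otimes x^*\|\le p^{-1}\varepsilon_{t+1}\|z\|.\tag{10}$$

(i) Fix a component of $\omega$. It is disjoint from one of the two groups, say $V_a$. Take $z_l=H_l(A^{(a)})^{-1}H^THv$ for $l\in V_a$ and $z_l=0$ elsewhere. Then $x^*=v$, and $z$ vanishes on the component. Restricting (10) to the component gives the claim on that block. Assembling the blocks gives $\rho$ and $\rho'$.

(ii) By (i), each diagonal block $F$ of $F_t^\emptyset$ satisfies $F(I+O(\varepsilon_t))=I+O(\varepsilon_{t+1})$. This gives the first bound. For the second, fix $i$ and $z_i$, and choose a group $V_a$ not containing $i$. Put $z_l=-H_l(A^{(a)})^{-1}H_i^Tz_i$ on $V_a$ and $z_l=0$ at the remaining nodes. Then $x^*=0$, and block $i$ of (10) bounds block $i$ of $D_t^\emptyset$. $\square$

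By Lemma 1(ii), the block diagonal matrices $P(t)=\lim_{T\to\infty}F_{T-1}^\emptyset\cdots F_t^\emptyset$ exist. They satisfy $P(t)=P(t+1)F_t^\emptyset$ and, for large $t$,

$$\|P(t)-I\|\le C\sum_{s\ge t}\varepsilon_s .\tag{11}$$

Let $x^\emptyset(t)$ be the trajectory when every graph is empty. By Lemma 1(ii) again, it converges to a limit $Sz$, where $S=\operatorname{diag}(S_i)$ does not depend on $z$.

For a right-hand side $z$ and a history $\omega_0,\dots,\omega_s$, the effect of the last communication is

$$w_s=(F_s^{\omega_s}-F_s^\emptyset)x(s)+(D_s^{\omega_s}-D_s^\emptyset)z .$$

This vector is zero if $\omega_s=\emptyset$, and is otherwise supported on the two ends of the edge $\omega_s$. Let $\mathcal U$ be the span of the vectors $P(s+1)w_s$ over all $s$, all $z$ and all histories. Every edge lies in one of the halves, so

$$\mathcal U=\mathcal U_1+\mathcal U_2,\qquad\text{where }\mathcal U_a\subseteq\mathcal U\text{ is supported on }V_a\cup\{0\}.\tag{12}$$

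**Lemma 2.** *For every $z$ we have $\mathbf 1\otimes x^*-Sz\in\mathcal U$. If $z$ is supported on one half, then also $\hat x-Sz\in\mathcal U$. Here $\hat x$ equals the least-squares solution of that half at each of its nodes, and is zero elsewhere.*

*Proof.* Along any history,

$$x(t+1)-x^\emptyset(t+1)=F_t^\emptyset\big(x(t)-x^\emptyset(t)\big)+w_t .$$

Therefore

$$P(t)\big(x(t)-x^\emptyset(t)\big)=\sum_{s<t}P(s+1)w_s\in\mathcal U .$$

Take expectations and let $t\to\infty$. Since $\mathcal U$ is closed, the first claim follows.

For the second claim, take expectations under the gossip process of the half instead. By Definition 1, the nodes of the half evolve exactly as they would without the other group. The nodes of the other group are isolated and have zero data, so they stay at zero. The assumed convergence on the half gives $\mathbb Ex(t)\to\hat x$. $\square$

**Lemma 3.** *The space $\mathcal U$ contains no nonzero consensus vector.*

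*Proof.* Write $\bar\Phi=\mathbb E\Phi$ and $R_t=\sum_{s\ge t}g(s)\varepsilon_s$, so that $R_t\to0$. Suppose that $\mathbf 1\otimes v\in\mathcal U$.

Consider a generator $P(s+1)w_s$ of $\mathcal U$, and take $t>s$ so large that $P(t)$ is invertible. Then

$$P(t)^{-1}P(s+1)w_s=F_{t-1}^\emptyset\cdots F_{s+1}^\emptyset w_s .$$

This is the difference between the states at time $t$ for the histories $(\omega_0,\dots,\omega_s,\emptyset,\dots,\emptyset)$ and $(\omega_0,\dots,\omega_{s-1},\emptyset,\dots,\emptyset)$, with the same $z$. Both histories have positive probability. Conditionally on either one, the mean of $x(T)$ therefore tends to $\mathbf 1\otimes x^*$. Hence $\bar\Phi(T,t)$ applied to the difference tends to zero as $T\to\infty$. Since $\mathbf 1\otimes v$ is a finite combination of generators, for all large $t$ we have

$$\lim_{T\to\infty}\bar\Phi(T,t)P(t)^{-1}(\mathbf 1\otimes v)=0.\tag{13}$$

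Next, independence of the graphs gives the telescoping identity

$$\big(\bar\Phi(T,t)-I\big)(\mathbf 1\otimes v)=\sum_{s=t}^{T-1}\sum_{\omega\in\Omega}p\,\bar\Phi(T,s+1)(F_s^\omega-I)(\mathbf 1\otimes v).$$

By Lemma 1(i), $(F_s^\omega-I)(\mathbf 1\otimes v)=\rho'-F_s^\omega\rho$. We also have $\|\bar\Phi(T,s+1)\|\le g(s+1)$ and

$$\|\bar\Phi(T,s+1)F_s^\omega\|=\big\|\mathbb E[\Phi(T,s)\mid\mathcal G(s)=\omega]\big\|\le g(s)/p .$$

It follows that

$$\big\|\big(\bar\Phi(T,t)-I\big)(\mathbf 1\otimes v)\big\|\le CR_t\|v\|.\tag{14}$$

Since $g\ge1$, there are arbitrarily large $t$ with $g(t)\le2\inf_{s\ge t}g(s)$. For these $t$, (11) gives

$$\big\|\bar\Phi(T,t)\big(P(t)^{-1}-I\big)\big\|\le Cg(t)\sum_{s\ge t}\varepsilon_s\le CR_t .$$

Together with (13) and (14), this yields $\|v\|\le CR_t\|v\|$ for arbitrarily large $t$. Hence $v=0$. $\square$

### A.2 Proof of Theorem 1

Write vectors as triples according to $V_1,\{0\},V_2$. For $y\in\mathbb R^m$ put $S^{(a)}y=(S_iH_iy)_{i\in V_a}$.

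Choose a nonzero $v\in\ker H_0$. The data $z_i=H_iv$ have $z_0=0$, and their solution is $v$ on the whole network and on each half. Apply Lemma 2 to these data and to their restrictions to the halves. It shows that $\mathcal U$ contains the three vectors

$$(\mathbf 1\otimes v-S^{(1)}v,\ v,\ 0),\qquad(0,\ v,\ \mathbf 1\otimes v-S^{(2)}v),\qquad(\mathbf 1\otimes v-S^{(1)}v,\ v,\ \mathbf 1\otimes v-S^{(2)}v).$$

Adding the first two and subtracting the third, we obtain

$$(0,v,0)\in\mathcal U.\tag{15}$$

Now let $y\in\mathbb R^m$. Take $z_i=H_iy$ on $V_1$, $z_0=0$, and $z_i=-H_i(A^{(2)})^{-1}A^{(1)}y$ on $V_2$. Then $x^*=0$, so $Sz\in\mathcal U$ by Lemma 2. By (12), $\mathcal U$ contains a vector of the form $(S^{(1)}y,\,\cdot\,,0)$. Choosing such a vector for each element of a basis gives an $m\times m$ matrix $Q$ with

$$(S^{(1)}y,\ Qy,\ 0)\in\mathcal U\qquad\text{for all }y .$$

If $Q$ is singular, choose $y\ne0$ with $Qy=0$. Otherwise choose $y=Q^{-1}v$ and subtract (15). In both cases $y\ne0$ and $(S^{(1)}y,0,0)\in\mathcal U$.

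Finally, take $z_i=H_iy$ on $V_1$ and $z_i=0$ elsewhere. Then $Sz=(S^{(1)}y,0,0)\in\mathcal U$, so Lemma 2 gives $\mathbf 1\otimes x^*\in\mathcal U$. But $x^*=(H^TH)^{-1}A^{(1)}y\ne0$, which contradicts Lemma 3. This proves (2).

If $g(t)=t^{o(1)}$ and $\mathbb E\|e(t)\|=O(t^{-a})$ with $a>1$, then the series in (2) would converge. This proves the last assertion. $\square$

## Appendix B. Proof of Theorem 2

### B.1 Preliminary Lemma

Let $M\succ0$ and $K_1,\dots,K_N$ be symmetric matrices of any common size that satisfy (4). Put

$$K=\operatorname{diag}(K_i),\qquad\|x\|_K^2=x^TKx,\qquad\Pi_Kx=\mathbf 1\otimes\Big(\sum_iK_i\Big)^{-1}\sum_iK_ix_i .$$

Thus $\Pi_K$ is the $K$-orthogonal projection onto the consensus vectors. Let $\Psi$ be the transition matrix of (6) over the rounds $s,\dots,s+\ell-1$.

**Lemma 4.** *There are random variables $\delta(s,\ell)\in[0,1]$, determined by the graphs in those rounds, such that for all such $M$, $K_i$ and all $x$,*

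$$\|\Psi x\|_K\le\|x\|_K,\qquad\|\Psi x-\Pi_Kx\|_K\le\delta(s,\ell)\,\|x-\Pi_Kx\|_K .$$

*Moreover, for some $\gamma>0$ depending only on $N,\eta,p$ and $(\lambda_k)$,*

$$\mathbb E\big[\delta(s,\ell)^2\mid\mathcal G(0),\dots,\mathcal G(s-1)\big]\le2e^{-\gamma\ell}.$$

*Proof.* The substitution $x_i\mapsto M^{1/2}x_i$, $K_i\mapsto M^{-1/2}K_iM^{-1/2}$ reduces the claim to $M=I$. One round is then $x\mapsto x-E_tx$, where

$$E_t=\tfrac14K^{-1}\big((I-W(t))\otimes I\big).$$

The map $E_t$ is self-adjoint for the $K$-inner product and vanishes on consensus vectors. Its spectrum lies in $[0,1]$, because $0\preceq I-W(t)\preceq2I$ and $K\succeq\frac12I$. So each round preserves $\Pi_Kx$, and

$$\|x\|_K^2-\|x-E_tx\|_K^2\ \ge\ \langle x,E_tx\rangle_K=\tfrac14\sum_{\{i,l\}}W_{il}(t)\|x_i-x_l\|^2\ \ge\ \|E_tx\|_K^2 .\tag{16}$$

This proves the first inequality. For the second we may assume that $\Pi_Kx=0$.

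Fix a spanning tree of the persistent graph. Choose $\kappa\ge1$ with $\lambda_\kappa\le\frac12$, and put $\tau=(N-1)\kappa$. Call a window of $\tau$ rounds *good* if the $k$th tree edge is present in round $k\kappa$ of the window, for $k=1,\dots,N-1$. Apply the mixing inequality once for each tree edge. It shows that, conditionally on all earlier graphs, a window is good with probability at least $\pi=(p/2)^{N-1}$.

Let $x$ be the vector at the start of a good window, and let $\Delta$ be the total decrease of $\|\cdot\|_K^2$ in the window. By (16) and the Cauchy–Schwarz inequality, the vector stays within Euclidean distance $\sqrt{2\tau\Delta}$ of $x$. By (16) again, the values at the ends of an edge differ by at most $2\sqrt{\Delta/\eta}$ whenever that edge is present. Hence every tree edge $\{i,l\}$ satisfies

$$\|x_i-x_l\|\le2\sqrt{\Delta/\eta}+2\sqrt{\tau\Delta}\le4\sqrt{\tau\Delta/\eta}.$$

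Fix any node $i$ and sum along the tree paths from it. Since $\Pi_Kx=0$,

$$\|x\|_K^2\le\|x-\mathbf 1\otimes x_i\|_K^2\le24N^3\tau\Delta/\eta .$$

A good window therefore multiplies $\|x\|_K^2$ by at most $1-\sigma$, where $\sigma=\eta/(24N^3\tau)$.

Take the first $\lfloor\ell/\tau\rfloor$ consecutive windows starting at time $s$. Define $\delta(s,\ell)^2=(1-\sigma)^\nu$, where $\nu$ is the number of good ones. Conditioning window by window bounds the conditional mean of $\delta(s,\ell)^2$ by $(1-\pi\sigma)^{\lfloor\ell/\tau\rfloor}$. This is at most $2e^{-\gamma\ell}$ with $\gamma=\pi\sigma/\tau$. $\square$

### B.2 Proof of Theorem 2

Put $\Lambda=\max_i\|A_i\|$, $\mu=\lambda_{\min}(\bar A)$ and $A_{\rm d}=\operatorname{diag}(A_i)$. Let $r=(r_i)$ with $r_i=A_ix^*-b_i$, so that $\sum_ir_i=0$. If $L(t)$ is the Laplacian of $\mathcal G(t)$, then

$$e(t+1)=\big((I-hL(t))\otimes I\big)e(t)-\alpha(t)\big(A_{\rm d}e(t)+r\big).$$

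For $t_0\ge c\Lambda$, the homogeneous part is symmetric with spectrum in $[-1,1]$. Hence $g\equiv1$.

The first term is the update (6) with $K_i=M=I$ and $W(t)=I-4hL(t)$. These are admissible weights with $\eta=4h$. Let $\Pi$ be the orthogonal projection onto consensus vectors. Let $Y_t$ and $Z_t$ be the root-mean-square norms of $\Pi e(t)$ and $(I-\Pi)e(t)$. The identity $\Pi r=0$ gives the first inequality below. Variation of constants and Lemma 4 give the second, with $\theta=e^{-\gamma/2}$:

$$Y_{t+1}\le(1-\mu\alpha(t))Y_t+\Lambda\alpha(t)Z_t,$$

$$Z_t\le2\theta^tZ_0+2\sum_{s<t}\theta^{t-1-s}\alpha(s)\big(\Lambda Y_s+\Lambda Z_s+\|r\|\big).$$

Put $C_\theta=\sum_{k\ge0}(k+2)\theta^k$ and $\zeta=2\Lambda/\mu$. Choose

$$t_0\ge4C_\theta c\Lambda(1+\zeta),\qquad R\ge4C_\theta\big(t_0(Y_0+Z_0)+c\|r\|\big).$$

We show by induction that $Z_t\le R/(t+t_0)$ and $Y_t\le\zeta R/(t+t_0)$. Both bounds hold at $t=0$. Since $(t+t_0)/(s+t_0)\le1+t-s$, the bounds at times before $t$ give

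$$(t+t_0)Z_t\le2C_\theta\Big(t_0Z_0+c\|r\|+\frac{c\Lambda(1+\zeta)R}{t_0}\Big)\le R .$$

Since $c\mu\ge2$, the bounds at time $t$ give

$$Y_{t+1}\le\frac{\zeta R}{t+t_0}\Big(1-\frac{c\mu}{2(t+t_0)}\Big)\le\frac{\zeta R}{t+1+t_0}.$$

This completes the induction. $\square$

## Appendix C. Proofs of Theorems 3 and 4

### C.1 Preliminary Lemma

We keep the vector $r$ from Appendix B. Lemma 4 applies to step 4, and also to step 2 with $K_i=M=1$. Let $\delta_j$ be the largest of the $2(m+1)$ variables $\delta(s,\ell_j)$ that belong to these steps in epoch $j$. Then

$$0\le\delta_j\le1,\qquad\mathbb E\delta_j^2\le4(m+1)e^{-\gamma\ell_j}.\tag{17}$$

**Lemma 5.** *There are deterministic numbers $B_j\ge1$, bounded by a fixed polynomial in $\chi_j$, such that the following statements hold for every graph sequence.*

*(i) For $t_j\le t\le t_{j+1}$, $\ \|e(t)\|\le B_j\big(\|e(t_j)\|+\delta_j\|r\|\big)$.*

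*(ii) If the guess of epoch $j$ is exact, then $\|e(t_{j+1})\|\le B_j\delta_j\big(\|e(t_j)\|+\|r\|\big)$.*

*(iii) For $t_j\le s\le t\le t_{j+1}$, $\ \|\Phi(t,s)\|\le B_j$.*

*Proof.* Write $\chi=\chi_j$ and $\delta=\delta_j$. By (4), $\|K^{-1}\|\le2\chi$, and the Euclidean norm of any operator is at most $2\chi$ times its $K$-norm.

Let $e$ be the error at the start of stage $k$. Step 1 sets $q_i=u_k^T(A_ie_i+r_i)$. Because $\sum_ir_i=0$, the mean of these numbers does not involve $r$:

$$\bar q=u_k^T\frac1N\sum_iA_ie_i .$$

By Lemma 4, step 2 ends with $q=\bar q\mathbf 1+\xi$, where $\|\xi\|\le C\delta(\|e\|+\|r\|)$. Step 3 produces the error

$$e'=e-\bar qK^{-1}(\mathbf 1\otimes u_k)-K^{-1}(\xi\otimes u_k),\qquad\|e'\|\le C\chi\big(\|e\|+\delta\|r\|\big).$$

Step 4 fixes $\mathbf 1\otimes x^*$ and does not increase the $K$-norm of the error. So throughout the stage the error is at most $C\chi^2(\|e\|+\delta\|r\|)$. Applying this bound to the $m+1$ stages in turn proves (i).

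By Lemma 4, the stage ends with an error within $2\chi\delta\|e'\|$ of $\Pi_Ke'$. Hence the final error is $T_ke+\Delta_k$, where

$$T_ke=\mathbf 1\otimes\bar K^{-1}\Big(\frac1N\sum_iK_ie_i-u_ku_k^T\frac1N\sum_iA_ie_i\Big),$$

$$\|T_k\|\le C\chi^2,\qquad\|\Delta_k\|\le C\chi^2\delta\big(\|e\|+\|r\|\big).$$

Over the whole epoch,

$$e(t_{j+1})-T_m\cdots T_0\,e(t_j)=\sum_{k=0}^mT_m\cdots T_{k+1}\Delta_k .$$

Use (i) to bound the error at the start of each stage. After enlarging $B_j$, we obtain

$$\|e(t_{j+1})-T_m\cdots T_0\,e(t_j)\|\le B_j\delta_j\big(\|e(t_j)\|+\|r\|\big).\tag{18}$$

The range of $T_0$ consists of consensus vectors. For an exact guess, (5) gives

$$T_k(\mathbf 1\otimes v)=\mathbf 1\otimes\bar A^{-1}(I-u_ku_k^T)\bar Av .$$

Since $\prod_{k=1}^m(I-u_ku_k^T)=0$, it follows that $T_m\cdots T_0=0$. Now (18) gives (ii).

When $z=0$, each step, and each consecutive part of a step, acts on $(x,q)$ with norm at most $C\chi$. An epoch has $4(m+1)$ steps, so (iii) follows after enlarging $B_j$ once more. $\square$

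### C.2 Proof of Theorem 3

Put $\Gamma_j=\prod_{i\le j}(2B_i)$ and $R=\|e(0)\|+\|r\|$. Since $\chi_j=O(j)$, we have $\ln\Gamma_j=O(j\ln j)$. By Lemma 5(i) and induction,

$$\|e(t_j)\|+\|r\|\le\Gamma_{j-1}R .$$

Let $t_j\le t\le t_{j+1}$ with $j>J$. Choose an exact epoch $j'$ with $j-J\le j'<j$. Apply Lemma 5(ii) in epoch $j'$ and Lemma 5(i) in the later epochs. This gives

$$\|e(t)\|\le\Gamma_jR\sum_{i=j'}^j\delta_i .$$

By (17),

$$\mathbb E\|e(t)\|^2\le4(m+1)(J+1)^2\,\Gamma_j^2R^2\exp\big(-\gamma\beta^{j-J}\big).\tag{19}$$

Epoch $i$ lasts $2(m+1)(\ell_i+1)$ rounds, so

$$\beta^{j-1}\le t\le2(m+1)\Big(\frac{\beta^{j+1}}{\beta-1}+2j\Big).$$

The left inequality gives $j=O(\ln t)$, and hence $\ln\Gamma_j=o(t)$. The right inequality and (19) then give (7). In particular $\sum_t\mathbb E\|e(t)\|^2<\infty$, so $e(t)\to0$ almost surely.

It remains to bound the amplification. Let $z=0$, so that $x^*=0$ and $r=0$. Let $s$ lie in epoch $i$, and let $T\ge s$ lie in epoch $j$.

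If $j\le i+J$, then Lemma 5(iii) gives $\|\Phi(T,s)\|\le B_i\cdots B_{i+J}$. This is bounded by a polynomial in $i=O(\ln(s+2))$. It is bounded by a constant if the sizes are bounded.

If $j>i+J$, choose an exact epoch $j'$ with $i<j-J\le j'<j$. The scalars $q$ are overwritten at the start of that epoch and are zero at its end. Parts (ii) and (iii) of Lemma 5 therefore give $\|\Phi(T,s)\|\le\Gamma_j\delta_{j'}$. By (17),

$$\mathbb E\|\Phi(T,s)\|\le C\,\Gamma_j\exp\big(-\gamma\beta^{j-J}/2\big),$$

which is bounded uniformly in $j$. The two cases prove the claims about $g$. $\square$

### C.3 Proof of Theorem 4

Let $\delta_j$ now be the larger of the two variables $\delta(s,\ell_j)$ in epoch $j$, so that (17) still holds. If $\Psi_1$ and $\Psi_2$ are the transition matrices of the two runs of step 4, then

$$e(t_{j+1})=\Psi_2\big[(I-K^{-1}A_{\rm d})\Psi_1e(t_j)-K^{-1}r\big].$$

Each $\Psi_a$ is within $2\chi_j\delta_j$ of $\Pi_K$ in norm. Also $\Pi_KK^{-1}r=0$, because $\sum_ir_i=0$. Hence (18) holds with $T_m\cdots T_0$ replaced by $\Pi_K(I-K^{-1}A_{\rm d})\Pi_K$.

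This map has norm polynomial in $\chi_j$. It sends $\mathbf 1\otimes v$ to $\mathbf 1\otimes(I-\bar K^{-1}\bar A)v$, so by (5) it vanishes for an exact guess. Thus Lemma 5(ii) holds, and Lemma 5(i) holds at $t=t_{j+1}$. Lemma 5(iii) holds for the same reason as before. The argument of C.2 now gives (19) at $t=t_{j+1}$, together with the same bound on $g$. Since $t_{j+1}$ has order $\beta^j$, the theorem follows. $\square$

## References

[1] P. Yi, J. Lei, J. Chen, Y. Hong, and G. Shi, "Distributed linear equations over random networks," arXiv:2008.09795, 2020.

[2] S. Mou, J. Liu, and A. S. Morse, "A distributed algorithm for solving a linear algebraic equation," *IEEE Trans. Autom. Control*, vol. 60, no. 11, 2015.

[3] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, no. 1, 2009.

[4] L. Xiao, S. Boyd, and S. Lall, "A scheme for robust distributed sensor fusion based on average consensus," in *Proc. IPSN*, 2005.

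[5] X. Wang, J. Zhou, S. Mou, and M. J. Corless, "A distributed algorithm for least square solutions of linear equations," arXiv:1709.10157, 2017.

[6] T. Yang, J. George, J. Qin, X. Yi, and J. Wu, "Distributed least squares solver for network linear equations," arXiv:1810.00156, 2018.

[7] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, no. 4, 2017.

[8] J. Lu and C. Y. Tang, "Zero-gradient-sum algorithms for distributed convex optimization: The continuous-time case," *IEEE Trans. Autom. Control*, vol. 57, no. 9, 2012.

[9] G. Qu and N. Li, "Harnessing smoothness to accelerate distributed optimization," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 3, 2018.

[10] A. Sundararajan, B. Van Scoy, and L. Lessard, "A canonical form for first-order distributed optimization algorithms," arXiv:1809.08709, 2018.

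[11] J. R. Blum, D. L. Hanson, and L. H. Koopmans, "On the strong law of large numbers for a class of stochastic processes," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 2, 1963.

[12] A. S. Berahas, R. Bollapragada, N. S. Keskar, and E. Wei, "Balancing communication and computation in distributed optimization," *IEEE Trans. Autom. Control*, vol. 64, no. 8, 2019.

[13] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Systems & Control Letters*, vol. 6, 1985.
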